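# Learning Margin Halfspaces from Correlational Queries in Time $(1/\gamma)^{\Theta(\sqrt d)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Valiant's model of evolution is equivalent to learning from correlational statistical queries (CSQ), where the learner proposes classifiers and is told only their approximate accuracy. The cost of learning a $\gamma$-margin halfspace in $d$ dimensions in this model, under an arbitrary distribution, has remained undetermined. For inverse-polynomial margin and error, the known lower bound is quasi-polynomial, while the known upper bounds are exponential in $d$.

We close this gap. We give a distribution-free CSQ algorithm that reaches error $\epsilon$ in time $(1/(\gamma\epsilon))^{O(\sqrt d)}$. For $\gamma\le d^{-2}$, we prove that every CSQ algorithm has complexity $(1/\gamma)^{\Omega(\sqrt d)}$, so the exponent is optimal up to a constant factor. At error $\epsilon=\gamma$, we also determine the exponent for larger margins: it is $\min\{\sqrt d,1/\sqrt\gamma\}$, up to a factor of $O(\log(1/\gamma))$. Polynomial-weight threshold functions of $n$ bits have CSQ complexity $2^{\tilde\Theta(\sqrt n)}$.

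A CSQ algorithm has no access to the covariance of the examples. Ours rescales them by a *signed* second-moment matrix instead, and alternates this with random exponential reweighting. Whenever the matrix has a noticeably negative eigenvalue, the eigenvector improves the current hypothesis.

## 1 Introduction

A halfspace $\mathrm{sign}(\mathbf w\cdot\mathbf x)$ with a unit weight vector has margin $\gamma$ on a distribution over the unit ball if $|\mathbf w\cdot\mathbf x|\ge\gamma$ almost surely. The Perceptron algorithm learns such halfspaces in polynomial time from examples. They are much less well understood in Valiant's model of evolvability [Val09], where the only feedback on a hypothesis is how often it is correct. Feldman [Fel08] proved that this model is equivalent, up to polynomial factors, to learning from correlational statistical queries [BF02]. These queries estimate $\mathbf E[y\phi(\mathbf x)]$ for bounded functions $\phi$.

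Feldman and Valiant [FV08] asked what can be evolved without assumptions on the distribution, and in particular whether conjunctions can. Feldman [Fel11] gave a negative answer: conjunctions, and therefore halfspaces with inverse-polynomial margin, need $d^{\Omega(\log d)}$ resources at inverse-polynomial error. The upper bounds from standard techniques are far larger. Searching a cover of the sphere costs $(1/\gamma)^{O(d)}$, and approximating the sign function by a polynomial, as in [SSS11], costs $\exp(\tilde O(1/\gamma))$. Both are at least exponential in $d$ once $\gamma\le1/d$. This leaves open where the true complexity lies between quasi-polynomial and exponential. The problem is formally the following.

**Definition 1.1 (CSQ Learning of Margin Halfspaces).** Let $D$ be an unknown distribution over $\mathbb B^d\times\{\pm1\}$, where $\mathbb B^d$ is the unit ball. Suppose that $y(\mathbf w^*\cdot\mathbf x)\ge\gamma$ almost surely for some unit vector $\mathbf w^*$. A query of tolerance $\tau$ is a function $\phi:\mathbb B^d\to[-1,1]$, and its answer is any number within $\tau$ of $\mathbf E_D[y\phi(\mathbf x)]$. Given $\gamma$ and $\epsilon\in(0,1/2)$, the learner makes adaptive queries and must output $h:\mathbb B^d\to[-1,1]$ such that
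$$\mathrm{err}(h):=\mathbf E_D[(1-yh(\mathbf x))/2]\le\epsilon .$$

**Discussion.** We view $h$ as a randomized classifier. It can be rounded to a Boolean one (Appendix A). The difficulty of the model is that the learner sees only the *difference* between the measures of the positive and the negative examples. A region may contain many negative examples and still look entirely positive to every query the learner can afford. The learner also cannot estimate $\mathbf E[\mathbf x\mathbf x^\top]$, so it cannot directly put the data in isotropic position.

**Our Contribution and Technical Overview.** Our first result is a lower bound, proved in Appendix E.

**Theorem 1.2 (CSQ Lower Bound).** *Let $d$ and $1/\gamma$ be at least a sufficiently large constant. Suppose that an algorithm solves the problem of Definition 1.1 with probability $2/3$, using $q$ queries of tolerance $\tau$.*

*(a) If $\gamma\le d^{-2}$ and $\epsilon\le1/2-\gamma^{1/8}$, then $q/\tau^2\ge(1/\gamma)^{\Omega(\sqrt d)}$.*

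*(b) If $\epsilon\le\sqrt\gamma$, then $q/\tau^2\ge\exp(\Omega(\min\{\sqrt d,1/\sqrt\gamma\}))$.*

Our main result is an algorithm that matches it.

**Theorem 1.3 (Main Result).** *There is an algorithm that solves the problem of Definition 1.1 with probability $1-\delta$. It runs in time $S\log(2/\delta)$ and uses queries of tolerance $1/S$, where*
$$S=\min\Big\{(1/(\gamma\epsilon))^{O(\sqrt d)},\ \ \mathrm{poly}(d)\,(1/\epsilon)^{O(1/\sqrt\gamma)}\Big\}.$$

Thus, for $\gamma\le d^{-2}$ and every error between $\gamma$ and $1/2-\gamma^{1/8}$, the complexity is $(1/\gamma)^{\Theta(\sqrt d)}$. For $\gamma\le\epsilon\le\sqrt\gamma$, the exponents in the two theorems agree up to a factor of $O(\log(1/\gamma))$, apart from the $\mathrm{poly}(d)$ term. To our knowledge, no $2^{o(d)}$-time CSQ algorithm was known for general inverse-polynomial margins.

The theorems also apply on the Boolean cube. A *weight-$W$ threshold function* is the sign of an integer affine form that is nonzero on $\{0,1\}^n$ and whose coefficients have absolute values summing to at most $W$.

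**Corollary 1.4.** *Weight-$W$ threshold functions are distribution-free CSQ learnable in time $(nW/\epsilon)^{O(\sqrt n)}$, with the same bound on the inverse tolerance. For $W\ge n^6$ and $\epsilon\le1/2-n^{-1/5}$, every CSQ learner has $q/\tau^2\ge\exp(\Omega(\sqrt{n\log n}))$.*

We now outline the proof of Theorem 1.3. Suppose the current hypothesis $h$ errs on many negative examples, and let $a=(1+h)/2$. To improve $h$, it suffices to find a function $0\le b\le a$ with $\mathbf E[yb]$ noticeably negative, and to subtract $2b$ from $h$. We call such a function a *correction*.

Our search treats the signed measure $ya\,dD$ as though it were nonnegative. We use its second-moment matrix to normalize the examples, and we apply the Cauchy–Schwarz inequality to it. Each use of nonnegativity is checked by an eigenvalue computation, and a failed check produces a correction.

If the checks pass, we would like to tilt the weight against the normalized target direction. We show that a tilt of strength $3\sqrt d$ reduces the signed second moment of $\mathbf w^*\cdot\mathbf x$ by a factor of four, and does not reduce the weight of any negative example. The margin allows this to happen only $O(\log(1/(\gamma\epsilon)))$ times, so some check must fail.

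The target direction is unknown, but the desired tilt is the expectation of a random Gaussian tilt whose mean is shifted by $O(d^{1/4})$. Omitting the shift costs a factor of $e^{O(\sqrt d)}$ per round in the success probability. This accounts for the running time.

> **Algorithm 1: LearnHalfspace (Sketch)**
>
> 1. Start with $h\equiv0$.
> 2. For each $\sigma\in\{\pm1\}$, search for a correction $b$ of the weight $(1+\sigma h)/2$ with respect to the labels $\sigma y$ (Section 3). If one is found, replace $h$ by $h-2\sigma b$.
> 3. Repeat Step 2 the number of times given in Section 4, and return $h$.

For the lower bound, we take $m\approx\sqrt d$ and place the negative examples on a hidden equator of the sphere $S^{m-1}$. This labeling is a halfspace in the quadratic features. The positive examples avoid a thin band around the equator. We choose them so that the signed measure agrees with a multiple of the uniform measure on all polynomials of degree $k=\gamma^{-\Omega(1)}$. Higher spherical harmonics reveal the equator only at scale $(m/k)^{\Omega(m)}$.

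### 1.1 Related Work

**Evolvability and the CSQ Model.** Feldman [Fel08] characterized *weak* distribution-free CSQ learning and showed that it is hard for general halfspaces; see also [GKK20]. Margin halfspaces are weakly learnable, because $\|\mathbf E[y\mathbf x]\|\ge\gamma$, so those lower bounds do not exceed $\mathrm{poly}(d,1/\gamma)$. The closest prior work is [Fel11], which proves $q/\tau^2\ge(n/8k)^{k/3}/16$ for conjunctions of $k$ out of $n$ variables at error $2^{-k}/6$. We follow its strategy of answering all queries from one fixed signed measure. Its construction was later applied to learning with Massart noise [CKMY20].

**Algorithms with a Square Root in the Exponent.** Alman, Patel and Servedio [APS26] learn functions of a constant number of halfspaces from examples in time $2^{\tilde O(\sqrt d)}$. They apply a Forster transform [For02] and guess a Gaussian vector correlated with a target direction. Patel and Vempala [PV26] obtain a bound of similar form for polyhedra with a margin. Gaussian caps play the same role in Rothvoss's proof [Rot14] of Lovett's log-rank bound [Lov14]. Our random tilt is a smooth version of this guessing step, similar in form to stochastic localization [Eld13]. Repeated rescaling appears in [DV08]. The new ingredient here is that rescaling can be done with the signed measure alone.

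**Polynomial Approximation and Moment Matching.** For large margins we use one-sided Chebyshev approximation, which Kanade and Thaler [KT14] applied to reliable learning, together with random features in the style of [KK12]. Our update rule resembles agnostic boosting [Fel10]. The lower bound combines a hidden direction [DKS17] with a polynomial embedding, as in [DK22]. Its moment-matching measure is built by interpolation, in the manner of Špalek's dual polynomial [Špa08]. Dagan and Feldman [DF20] used moment matching across a margin to prove lower bounds for non-adaptive statistical queries.

**Organization.** Section 2 gives the structural result on signed second moments. Section 3 uses it to find corrections. Section 4 turns corrections into a learner.

## 2 Structural Result for Signed Second Moments

Fix $D$ and $\mathbf w^*$ as in Definition 1.1, and write $t=\mathbf w^*\cdot\mathbf x$, so that $yt=|t|\ge\gamma$. A *weight* is a bounded function $a:\mathbb B^d\to[0,\infty)$. Define
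$$\mu_a(f)=\mathbf E_D[y\,a(\mathbf x)f(\mathbf x)],\qquad \mathrm{Neg}(a)=\mathbf E_D[a(\mathbf x)\mathbb 1(y=-1)].$$
Queries can estimate $\mu_a(f)$, but give no direct access to $\mathrm{Neg}(a)$. A function $b$ is a *$\theta$-correction* of $a$ if $0\le b\le a$ and $\mu_b(1)\le-\theta$.

The next definition records the consequences of nonnegativity that we need from $\mu_a$.

**Definition 2.1 ($\eta$-positive pair).** A weight $a$ and a symmetric matrix $\Sigma\succeq\eta I$ form an $\eta$-positive pair if

1. $\mu_a(\mathbf x\mathbf x^\top)+2\eta I\preceq\Sigma\preceq\mu_a(\mathbf x\mathbf x^\top)+4\eta I$, and
2. $\mu_a(\xi\xi^\top)\succeq-3\eta I$, where $\xi(\mathbf x)=(\mathbf x,\,1,\,\|\Sigma^{-1/2}\mathbf x\|)\in\mathbb R^{d+2}$.

**Theorem 2.2.** *Let $(a,\Sigma)$ be an $\eta$-positive pair with $0<\eta\le1/4$. Define*
$$\beta=\mathbf w^{*\top}\Sigma\mathbf w^*,\qquad \mathbf u=\frac{\Sigma^{1/2}\mathbf w^*}{\sqrt\beta},\qquad \mathbf v(\mathbf x)=\frac{\Sigma^{-1/2}\mathbf x}{\|\Sigma^{-1/2}\mathbf x\|},$$
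*and let $\tilde a(\mathbf x)=a(\mathbf x)\exp(-3\sqrt d\;\mathbf u\cdot\mathbf v(\mathbf x))$. Then:*

1. *$\gamma\,\mathrm{Neg}(a)\le\sqrt{2\beta\,(\mu_a(1)+3\eta)}$.*
2. *$\mathrm{Neg}(\tilde a)\ge\mathrm{Neg}(a)$ and $\mu_{\tilde a}(1)\le\mu_a(1)$.*
3. *$\mu_{\tilde a}(t^2)\le\beta/4$.*

By Item 1, a small value of $\beta$ certifies that little negative mass is hidden under $a$. By Items 2 and 3, the tilt shrinks $\beta$ without losing any of that mass. The norm $\|\Sigma^{-1/2}\mathbf x\|$ is included in $\xi$ because the tilt acts weakly on examples for which it is large. Positivity in this coordinate bounds their total contribution. The proof is in Appendix B.

## 3 Finding Corrections

### 3.1 Finding Corrections with a Small Margin

Given $\epsilon\in(0,1/2)$, set
$$J=\Big\lceil\log_2\frac{16}{\gamma\epsilon}\Big\rceil,\qquad \eta=4^{-J},\qquad R=(3\sqrt d)^{1/2},\qquad K=e^{3R^2J}/\eta .$$
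Then $K=(1/(\gamma\epsilon))^{O(\sqrt d)}$.

> **Algorithm 2: FindCorrection**
>
> **Input:** a weight $a\le1$.
>
> **Subroutine** $\mathrm{Check}(a',\varphi)$: Compute a symmetric estimate of $\mu_{a'}(\varphi\varphi^\top)$ with spectral error at most $\eta$. If it has an eigenvalue below $-2\eta$, with unit eigenvector $\mathbf z$, halt the whole algorithm and output $b=\frac{\eta}{3K}a'(\mathbf z\cdot\varphi)^2$. Otherwise return the estimate.
>
> Set $c_0\equiv1$. For $j=0,\dots,J$:
>
> 1. Let $a_j=a\,c_j$.
> 2. Let $\Sigma_j=\mathrm{Check}(a_j,\mathbf x)+3\eta I$.
> 3. Run $\mathrm{Check}(a_j,\xi_j)$, where $\xi_j(\mathbf x)=(\mathbf x,1,\|\Sigma_j^{-1/2}\mathbf x\|)$.
> 4. If $j<J$, draw $\mathbf g_j\sim\mathcal N(0,I_d)$. With $\mathbf v_j(\mathbf x)=\Sigma_j^{-1/2}\mathbf x/\|\Sigma_j^{-1/2}\mathbf x\|$, set
> $$c_{j+1}(\mathbf x)=\min\big\{K,\ c_j(\mathbf x)\exp(R\,\mathbf g_j\cdot\mathbf v_j(\mathbf x)-R^2/2)\big\}.$$
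>
> If no check halts the algorithm, output nothing.

**Theorem 3.1.** *Algorithm 2 makes $O(Jd^2)$ queries of tolerance $\eta^2/((d+2)K)$. Any function it outputs is an $\eta^2/(3K)$-correction of $a$. If $\mathrm{Neg}(a)\ge\epsilon$, it outputs a function with probability at least $K^{-5}$, for every valid oracle.*

The proof, in Appendix C.1, analyzes an auxiliary run in which each $\mathbf g_j$ is shifted against the target direction. In that run, Step 4 performs the tilt of Theorem 2.2 in expectation.

### 3.2 Finding Corrections with a Large Margin

When $\gamma\gg1/d$, a single eigenvalue computation is cheaper. A correction only gains from being large on negative examples. We can therefore use the square of a polynomial that is bounded on one side of the hyperplane and grows on the other.

**Theorem 3.2.** *There are $W=(1/\epsilon)^{O(1/\sqrt\gamma)}$ and a CSQ procedure with running time and inverse tolerance $\mathrm{poly}(d,W)$ such that the following holds for every weight $a\le1$. Any function the procedure outputs is a $W^{-2}$-correction of $a$. If $\mathrm{Neg}(a)\ge\epsilon$, it outputs a function with probability at least $1/2$.*

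The procedure and its analysis are in Appendix C.2.

## 4 Learning Margin Halfspaces from Corrections

The error of a hypothesis has two parts:
$$\mathrm{err}(h)=\mathbf E\Big[\tfrac{1+h}2\,\mathbb 1(y=-1)\Big]+\mathbf E\Big[\tfrac{1-h}2\,\mathbb 1(y=+1)\Big].\tag{1}$$
The first part is $\mathrm{Neg}((1+h)/2)$. The second has the same form for the labels $-y$, which have margin $\gamma$ with respect to $-\mathbf w^*$. Section 3 therefore applies to whichever part is large.

**Lemma 4.1.** *Suppose a procedure outputs only $\theta$-corrections, and outputs one with probability at least $p$ whenever its input weight $a\le 1$ has $\mathrm{Neg}(a)\ge\epsilon/2$. Run Algorithm 1 with this procedure for $\lceil1/(p\theta)\rceil\lceil\log_2(1/\delta)\rceil$ iterations. Then $\mathrm{err}(h)$ never increases, and its final value is at most $\epsilon$ with probability at least $1-\delta$.*

We prove the lemma and deduce Theorem 1.3 in Appendix D.

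## 5 Conclusion

For $\gamma\le d^{-2}$, distribution-free learning of margin halfspaces from accuracy feedback has complexity $(1/\gamma)^{\Theta(\sqrt d)}$. This holds throughout the range from a small advantage over random guessing to error $\gamma$. For larger margins, our bounds match up to a logarithmic factor in the exponent when the error is polynomially small, and we leave the exact exponent at constant error open. We also leave open the complexity of conjunctions, to which our lower bound does not apply.

# Appendix

**Structure of Appendix.** Appendix A fixes conventions. Appendices B, C and D contain the proofs for Sections 2, 3 and 4, and the proof of Theorem 1.3. Appendix E proves Theorem 1.2. Appendix F proves Corollary 1.4.

## A Preliminaries and Notation

All functions are Borel measurable, and $\|\cdot\|$ is the Euclidean norm. The margin condition implies $\mathbf x\ne0$ almost surely, and we set $\mathbf v(0)=0$. Running times count real arithmetic operations, with Gaussian sampling, elementary functions and symmetric eigendecomposition available at polynomial cost. The oracle's answers may depend on the whole history so far.

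**Rounding.** For $h$ with values in $[-1,1]$, the average of the Boolean functions $\mathrm{sign}(h+1-(2i-1)/G)$ over $i=1,\dots,G$ is within $1/G$ of $h$. Since $\mathrm{err}$ is affine, $G$ queries identify one of them with error at most $\mathrm{err}(h)+1/G+\tau$.

**Spherical harmonics.** For $m\ge3$, a coordinate of a uniform point on $S^{m-1}$ has density
$$\pi_m(s)=C_m(1-s^2)^{(m-3)/2},\qquad 1/2\le C_m\le\sqrt m .$$
For a function $\phi$ on $S^{m-1}$, let $A_s\phi(\mathbf u)$ be its average over $\{\mathbf v\in S^{m-1}:\mathbf u\cdot\mathbf v=s\}$. We use the Funk–Hecke formula and Laplace's integral representation in the following form.

**Fact A.1** (see [AH12, Chapter 2]). *The space $L^2(S^{m-1})$ is the orthogonal sum of the spaces of spherical harmonics of degrees $l\ge0$. On degree $l$, the operator $A_s$ is multiplication by the degree-$l$ polynomial*
$$P_l(s)=\int_{-1}^1\big(s+\mathrm i\sqrt{1-s^2}\,z\big)^l\,\pi_{m-1}(z)\,dz\qquad(m\ge4).$$

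## B Omitted Proofs from Section 2

*Proof of Theorem 2.2.* Let $r(\mathbf x)=\|\Sigma^{-1/2}\mathbf x\|$. By Definition 2.1,
$$\mu_a(t^2)+3\eta\le\beta+\eta\le2\beta,\qquad \mu_a(r^2)+3\eta=\mathrm{tr}\big(\Sigma^{-1}\mu_a(\mathbf x\mathbf x^\top)\big)+3\eta\le2d .$$
The matrix $\mu_a(\xi\xi^\top)+3\eta I$ is positive semidefinite. Apply Cauchy–Schwarz for its bilinear form, pairing $(\mathbf w^*,0,0)$ with $(0,1,0)$ and with $(0,0,1)$. These vectors are orthogonal, so $3\eta I$ does not contribute to the cross terms. We get
$$\mu_a(t)\le\sqrt{2\beta(\mu_a(1)+3\eta)},\qquad \mu_a(t\,r)\le2\sqrt{\beta d}.\tag{2}$$
Item 1 follows, since $\mu_a(t)=\mathbf E[a|t|]\ge\gamma\,\mathrm{Neg}(a)$.

Next, $\mathbf u\cdot\mathbf v(\mathbf x)=t/(\sqrt\beta\,r)$. Hence $\tilde a=a\,e^{-\lambda t}$, where $\lambda(\mathbf x)=3\sqrt d/(\sqrt\beta\,r(\mathbf x))>0$. So $\tilde a\ge a$ on negative examples and $\tilde a\le a$ on positive examples. This gives Item 2.

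For Item 3, we have $y\,t^2e^{-\lambda t}\le|t|/(e\lambda)$ almost surely. For $y=+1$ this follows from $te^{-\lambda t}\le1/(e\lambda)$, and for $y=-1$ the left side is negative. Using $|t|=yt$ and (2),
$$\mu_{\tilde a}(t^2)\le\frac{\sqrt\beta}{3e\sqrt d}\,\mu_a(t\,r)\le\frac{2\beta}{3e}\le\frac\beta4.\qquad\blacksquare$$

## C Omitted Proofs from Section 3

### C.1 Proof of Theorem 3.1

**Queries and outputs.** If the check in Step 2 passes, then $\Sigma_j\succeq\eta I$. So each coordinate of $\xi_j$ is at most $\eta^{-1/2}$ in absolute value, and $\|\xi_j\|^2\le3/\eta$. Since $a_j\le K$, each matrix entry to be estimated is the correlation of $y$ with a function bounded by $K/\eta$. The stated tolerance gives entrywise error at most $\eta/(d+2)$, and hence spectral error at most $\eta$.

Any output $b$ satisfies $0\le b\le a$, because $c_j\le K$ and $(\mathbf z\cdot\varphi)^2\le3/\eta$. When a check halts, $\mu_{a_j}((\mathbf z\cdot\varphi)^2)<-\eta$. Therefore $\mu_b(1)\le-\eta^2/(3K)$.

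**An auxiliary run.** Assume $\mathrm{Neg}(a)\ge\epsilon$. Let $\mathcal E_j$ be the event that all checks in rounds $0,\dots,j$ pass. On $\mathcal E_j$, the pair $(a_j,\Sigma_j)$ is $\eta$-positive. Let $\beta_j,\mathbf u_j,\tilde a_j$ be the corresponding objects from Theorem 2.2. They are determined before $\mathbf g_j$ is drawn.

Let $\mathbb P$ be the law of the actual run. Let $\mathbb Q$ be the law of the run against the same oracle in which $\mathbf g_j\sim\mathcal N(-R\mathbf u_j,I_d)$. We claim that
$$\mathbb Q(\mathcal E_J^c)>\eta/K.\tag{3}$$
Suppose for contradiction that $\mathbb Q(\mathcal E_J^c)\le\eta/K$.

Write $\rho_j(\mathbf x)=\exp(R\,\mathbf g_j\cdot\mathbf v_j(\mathbf x)-R^2/2)$. For $\mathbf x\neq0$, conditionally on the history before $\mathbf g_j$,
$$\mathbf E_{\mathbb Q}[\rho_j]=e^{-R^2\mathbf u_j\cdot\mathbf v_j},\qquad \mathbf E_{\mathbb Q}[\rho_j^2]=e^{R^2-2R^2\mathbf u_j\cdot\mathbf v_j}\le e^{3R^2}.$$
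In particular, the conditional mean of $a_j\rho_j$ is $\tilde a_j$.

We first show that for every $j<J$ and every fixed function $f(\mathbf x,y)$ with $|f|\le1$,
$$\Big|\mathbf E_{\mathbb Q}\big[\mathbb 1_{\mathcal E_{j+1}}\mathbf E_D[a_{j+1}f]\big]-\mathbf E_{\mathbb Q}\big[\mathbb 1_{\mathcal E_j}\mathbf E_D[\tilde a_jf]\big]\Big|\le2\eta.\tag{4}$$
Replacing $\mathcal E_{j+1}$ by $\mathcal E_j$ changes the first term by at most $K\,\mathbb Q(\mathcal E_J^c)\le\eta$. Moreover, $c_j\le\prod_{i<j}\rho_i$, so
$$0\le a_j\rho_j-a_{j+1}\le\frac{(c_j\rho_j)^2}K\le\frac1K\prod_{i\le j}\rho_i^2 .$$
By successive conditioning, the right side times $\mathbb 1_{\mathcal E_j}$ has expectation at most $e^{3R^2J}/K=\eta$. Thus replacing $a_{j+1}$ by $a_j\rho_j$ costs at most another $\eta$. Averaging over $\mathbf g_j$ proves (4).

Now define
$$N_j=\mathbf E_{\mathbb Q}[\mathbb 1_{\mathcal E_j}\mathrm{Neg}(a_j)],\qquad M_j=\mathbf E_{\mathbb Q}[\mathbb 1_{\mathcal E_j}\mu_{a_j}(1)],\qquad B_j=\mathbf E_{\mathbb Q}[\mathbb 1_{\mathcal E_j}\beta_j].$$
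Initially $N_0\ge\epsilon-\eta$, $M_0\le1$ and $B_0\le1+4\eta\le2$. Apply (4) to $f=\mathbb 1(y=-1)$, $f=y$ and $f=yt^2$. By Items 2 and 3 of Theorem 2.2, and since $\beta_{j+1}\le\mu_{a_{j+1}}(t^2)+4\eta$ on $\mathcal E_{j+1}$,
$$N_{j+1}\ge N_j-2\eta,\qquad M_{j+1}\le M_j+2\eta,\qquad B_{j+1}\le B_j/4+6\eta .$$
We have $J\ge4$, so $(2J+3)\eta\le2^{-J}\le\gamma\epsilon/16$. It follows that
$$N_J\ge15\epsilon/16,\qquad M_J+3\eta\le2,\qquad B_J\le2\cdot4^{-J}+8\eta=10\eta .$$
On $\mathcal E_J$ we have $\mu_{a_J}(1)+3\eta\ge0$. Item 1 of Theorem 2.2 and Cauchy–Schwarz under $\mathbb Q$ therefore give
$$\frac{15\gamma\epsilon}{16}\le\gamma N_J\le\sqrt{2B_J(M_J+3\eta)}\le\sqrt{40}\cdot2^{-J}<\frac{7\gamma\epsilon}{16}.$$
This contradiction proves (3).

**Returning to the actual run.** The likelihood ratio $d\mathbb Q/d\mathbb P$ is the product of $\exp(-R\,\mathbf g_j\cdot\mathbf u_j-R^2/2)$ over the at most $J$ vectors drawn. Each factor has conditional second moment $e^{R^2}$ under $\mathbb P$. By Cauchy–Schwarz and (3),
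$$\mathbb P(\mathcal E_J^c)\ge e^{-R^2J}\,\mathbb Q(\mathcal E_J^c)^2\ge e^{-R^2J}(\eta/K)^2\ge K^{-5}.$$
The algorithm outputs a function exactly on $\mathcal E_J^c$. $\blacksquare$

### C.2 Proof of Theorem 3.2

For a standard Gaussian vector $\mathbf g$, let
$$\chi(\mathbf x)=\mathbf E_{\mathbf g}[\mathrm{sign}(\mathbf g\cdot\mathbf w^*)\,\mathrm{sign}(\mathbf g\cdot\mathbf x)]=\tfrac2\pi\arcsin(t/\|\mathbf x\|).$$
Then $|\chi|\le1$ and $y\chi\ge\gamma/2$ almost surely.

Let $f(z)=T_\ell(1-2z)=\sum_jf_jz^j$, where $T_\ell$ is the Chebyshev polynomial. We have $|f|\le1$ on $[0,1]$, and $f(z)\ge(1+\sqrt\gamma)^\ell/2$ for $z\le-\gamma/2$. Choose $\ell=O(\log(1/\epsilon)/\sqrt\gamma)$ so that the latter bound is at least $2/\sqrt\epsilon$. If $\mathrm{Neg}(a)\ge\epsilon$, then
$$\mu_a(f(\chi)^2)\le1-(4/\epsilon)\,\mathrm{Neg}(a)\le-3.\tag{5}$$
All roots of $f$ are positive, so its coefficients alternate in sign. Hence $W:=\sum_j|f_j|=T_\ell(3)\le6^\ell$.

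**The procedure.** To draw a random feature, choose $j$ with probability $|f_j|/W$, draw independent Gaussians $\mathbf g_1,\dots,\mathbf g_j$, and set $\varphi(\mathbf x)=\prod_{i\le j}\mathrm{sign}(\mathbf g_i\cdot\mathbf x)$. Draw $N=\lceil16W^4\rceil$ independent features, and let $\Phi=(\varphi_1,\dots,\varphi_N)/\sqrt N$. Compute a symmetric estimate of $\mu_a(\Phi\Phi^\top)$ with spectral error at most $1/(2W^2)$. If its least eigenvalue is at most $-3/(2W^2)$, with unit eigenvector $\mathbf z$, output $b=a(\mathbf z\cdot\Phi)^2$. Since $\|\Phi\|\le1$, any output is a $W^{-2}$-correction.

**Success probability.** Attach to each feature the sign $\mathrm{sign}(f_j)\varphi(\mathbf w^*)$, and let $\mathbf z^*$ be the vector of these signs divided by $\sqrt N$. Then $\mathbf z^*\cdot\Phi(\mathbf x)$ is an average of $N$ independent signs with mean $f(\chi(\mathbf x))/W$. So for each $\mathbf x\ne0$,
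$$\mathbf E\big|(\mathbf z^*\cdot\Phi)^2-f(\chi)^2/W^2\big|\le2/\sqrt N\le1/(2W^2).$$
By Markov's inequality, with probability at least $1/2$ the $D$-average of this absolute difference is at most $W^{-2}$. In that case (5) gives $\mu_a((\mathbf z^*\cdot\Phi)^2)\le-2/W^2$, and the procedure outputs a function. $\blacksquare$

## D Omitted Proofs from Section 4 and Proof of Theorem 1.3

*Proof of Lemma 4.1.* Since $0\le b\le(1+\sigma h)/2$, the function $h-2\sigma b$ takes values in $[-1,1]$. Its error is $\mathrm{err}(h)+\mathbf E[\sigma yb]\le\mathrm{err}(h)-\theta$. So the error never increases from its initial value $1/2$.

Suppose an iteration starts with $\mathrm{err}(h)>\epsilon$. One of the two terms in (1) exceeds $\epsilon/2$, so the iteration makes at least one update with probability at least $p$.

Consider a block of $L=\lceil1/(p\theta)\rceil$ iterations, conditioned on the past. Let $P$ be the probability that the error exceeds $\epsilon$ at the end of the block. By monotonicity, it exceeds $\epsilon$ at the start of each iteration with probability at least $P$. The expected decrease over the block is thus at least $LPp\theta\ge P$. The decrease is at most $1/2$, so $P\le1/2$. After $\lceil\log_2(1/\delta)\rceil$ blocks, the failure probability is at most $\delta$. $\blacksquare$

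*Proof of Theorem 1.3.* Apply Lemma 4.1 to the cheaper of the two procedures of Section 3, run with parameter $\epsilon/2$. For Theorem 3.1, the quantities $1/p$, $1/\theta$ and the inverse tolerance are $\mathrm{poly}(d,K)=(1/(\gamma\epsilon))^{O(\sqrt d)}$. For Theorem 3.2, they are $\mathrm{poly}(d,W)$.

There are at most $1/(2\theta)$ updates. Each has the form $h\leftarrow h-\sigma(1+\sigma h)F$ for an explicit function $F$, so it appends polynomially many operations to a straight-line program for $h$. Hence all queries and the final hypothesis can be evaluated within the stated time. $\blacksquare$

## E CSQ Lower Bound on Learning Margin Halfspaces

We prove the following statement and then derive Theorem 1.2 from it.

**Theorem E.1.** *Let $\alpha=1-2\epsilon$, and let $m,k$ be integers with $m^2+1\le d$ and*
$$8\le m\le k\le\tfrac1{17}\min\big\{\gamma^{-1/2},\ (\alpha/(\epsilon\gamma))^{1/3}\big\}.$$
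*Any algorithm that solves the problem of Definition 1.1 with probability $2/3$, using $q$ queries of tolerance $\tau$, satisfies*
$$q/\tau^2+(\epsilon\alpha)^{-2}\ge\tfrac16(k/m)^{m/2}.$$

Throughout the proof, set $\kappa=\sqrt{3\gamma}$ and $\Lambda=342\,\kappa^2k^3/C_m$. The assumptions give
$$\kappa k\le1/9,\qquad \Lambda\le2052\,\gamma k^3\le\alpha/(2\epsilon).\tag{6}$$
We identify the density $\pi_m$ with its measure, and write $\delta_s$ for the unit mass at $s$.

**Lemma E.2 (Moment Matching).** *There is a nonnegative measure $\nu$ on $\{\kappa\le|s|\le1\}$ such that $\psi=\nu-\delta_0-\Lambda\pi_m$ is supported on $[-1/2,1/2]$, and $\int f\,d\psi=0$ for every polynomial $f$ of degree at most $2k+1$.*

*Proof.* Let $\omega=\delta_0+\Lambda\pi_m\mathbb 1(|s|<\kappa)$. This measure is symmetric, and its mass is at most $1+2\kappa C_m\Lambda=1+684(\kappa k)^3\le2$. We will move it out of $(-\kappa,\kappa)$ by interpolation.

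Fix $\lambda\in[\frac1{4k},\frac1{2k}]$. Let $s_0=\kappa$ and $s_j=j\lambda$ for $1\le j\le k$. By (6), $\kappa\le\lambda/2$. Define
$$L_i(z)=\prod_{i'\ne i}\frac{s_{i'}^2-z}{s_{i'}^2-s_i^2},\qquad \omega_i=\int L_i(s^2)\,d\omega(s)\qquad(0\le i\le k).$$
If $\deg f\le2k+1$, the even part of $f$ has degree at most $k$ in $s^2$. Lagrange interpolation and the symmetry of $\omega$ give
$$\int f\,d\omega=\sum_{i=0}^k\omega_i\,\frac{f(s_i)+f(-s_i)}2.\tag{7}$$

For $0\le z<\kappa^2$, each numerator $s_{i'}^2-z$ lies in $(0,s_{i'}^2]$. Hence $\omega_0>0$, and $|\omega_j|\le2|L_j(0)|$ for $j\ge1$. Also,
$$|L_j(0)|=\frac{\kappa^2}{j^2\lambda^2-\kappa^2}\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{\kappa^2}{j^2\lambda^2-\kappa^2}\cdot\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}.$$
The first factor is at most $\frac{64}3\kappa^2k^2$. The second equals $2\prod_{i=1}^j(1-\frac j{k+i})\le2e^{-j^2/(2k)}$. Since $s_j\le j/(2k)$ and $m\le k$, we obtain
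$$|\omega_j|\le\tfrac{256}3\kappa^2k^2e^{-ms_j^2}\qquad(j\ge1).$$

Now average (7) over a uniformly random $\lambda\in[\frac1{4k},\frac1{2k}]$. The term $i=0$ gives a nonnegative measure $\nu_0$ on $\{\pm\kappa\}$. The other terms give a signed density $\zeta$ supported on $\frac1{4k}\le|s|\le\frac12$.

The point $s_j$ has density $4k/j$ on its range. It can equal $|s|$ only if $2k|s|\le j\le4k|s|$, and the sum of $1/j$ over these $j$ is at most $2$. Therefore
$$|\zeta(s)|\le\tfrac12\cdot4k\cdot2\cdot\tfrac{256}3\kappa^2k^2e^{-ms^2}\le\Lambda C_me^{-ms^2}\le\Lambda\pi_m(s).$$
The last step uses $1-s^2\ge e^{-2s^2}$ for $|s|\le1/2$.

Thus $\nu=\nu_0+\zeta+\Lambda\pi_m\mathbb 1(|s|\ge\kappa)$ is nonnegative. Finally, $\psi=\nu_0+\zeta-\omega$ is supported on $[-1/2,1/2]$, and by (7) it annihilates the required polynomials. $\blacksquare$

Taking $f=1$ shows that $\nu$ has mass $1+\Lambda$. Hence $\psi$ has total variation norm at most $2+2\Lambda$.

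**The hard distributions.** For $\mathbf u\in S^{m-1}$, define $D_{\mathbf u}$ as follows.

1. Draw $s$ from $(\nu+\delta_0)/(2+\Lambda)$.
2. Draw $\mathbf v$ uniformly from $\{\mathbf v\in S^{m-1}:\mathbf u\cdot\mathbf v=s\}$.
3. Output $\mathbf x=(\mathbf v\otimes\mathbf v,1)/\sqrt2$, padded with zeros to dimension $d$. Set $y=-1$ if $s=0$, and $y=+1$ otherwise.

Let $\mathbf w^*$ be the unit vector in the direction $(\mathbf u\otimes\mathbf u,-\kappa^2/2)$. Then
$$y(\mathbf w^*\cdot\mathbf x)=\frac{|s^2-\kappa^2/2|}{\sqrt{2+\kappa^4/2}}\ge\frac{\kappa^2}3=\gamma,$$
so $D_{\mathbf u}$ satisfies Definition 1.1. We regard each query $\phi$ as a function of $\mathbf v$, and define its *reference value*
$$\mathrm{ref}(\phi)=\frac\Lambda{2+\Lambda}\,\mathbf E_{\mathbf v\sim S^{m-1}}[\phi(\mathbf v)],$$
which does not depend on $\mathbf u$.

**Lemma E.3.** *For every $\phi:S^{m-1}\to[-1,1]$ and uniformly random $\mathbf u\in S^{m-1}$,*
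$$\mathbf E_{\mathbf u}\big(\mathbf E_{D_{\mathbf u}}[y\phi]-\mathrm{ref}(\phi)\big)^2\le4(m/k)^{m/2}.$$

*Proof.* Since $\nu-\delta_0=\Lambda\pi_m+\psi$,
$$\mathbf E_{D_{\mathbf u}}[y\phi]-\mathrm{ref}(\phi)=\frac1{2+\Lambda}\int A_s\phi(\mathbf u)\,d\psi(s).$$
By Fact A.1, the operator $\int A_s\,d\psi(s)$ has eigenvalues $\int P_l\,d\psi$. These vanish for $l\le2k+1$ by Lemma E.2.

Let $l\ge2k+2$ and $|s|\le1/2$. We have
$$\big|s+\mathrm i\sqrt{1-s^2}\,z\big|^2=1-(1-s^2)(1-z^2)\le e^{-\frac34(1-z^2)}.$$
With $p=(m-4)/2$, Fact A.1 then gives
$$|P_l(s)|\le2\sqrt m\,\sup_{B\ge0}B^pe^{-3kB/4}=2\sqrt m\Big(\frac{4p}{3ek}\Big)^p\le2\sqrt m\Big(\frac m{4k}\Big)^p\le\Big(\frac mk\Big)^{m/4}.$$
The last step uses $2\sqrt m\le4^p$ and $p\ge m/4$, both of which hold for $m\ge8$. The operator norm is thus at most $(2+2\Lambda)(m/k)^{m/4}$. The lemma follows because $\|\phi\|_{L^2}\le1$. $\blacksquare$

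*Proof of Theorem E.1.* For $D_{\mathbf u}$, use the oracle that answers $\mathrm{ref}(\phi)$ whenever this is a valid answer, and gives the exact value otherwise.

Fix the random bits of the learner and run it on the reference values. This determines queries $\phi_1,\dots,\phi_q$ and a hypothesis $h$, none of which depends on $\mathbf u$. Call $\mathbf u$ *good* if all $q$ reference values are valid answers for $D_{\mathbf u}$, and $\mathbf E_{D_{\mathbf u}}[yh]\le\mathrm{ref}(h)+\epsilon\alpha$. By Lemma E.3 and Markov's inequality,
$$\Pr[\mathbf u\text{ is not good}]\le4(m/k)^{m/2}\big(q/\tau^2+(\epsilon\alpha)^{-2}\big).$$
If $\mathbf u$ is good, the learner outputs $h$ on $D_{\mathbf u}$. By (6),
$$\mathrm{err}(h)\ge\frac1{2+\Lambda}-\frac{\epsilon\alpha}2\ge\frac{2\epsilon}{1+2\epsilon}-\frac{\epsilon\alpha}2=\epsilon+\frac{\epsilon\alpha}{1+2\epsilon}-\frac{\epsilon\alpha}2>\epsilon .$$
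So the learner can succeed only when $\mathbf u$ is not good. Averaging over its random bits shows that the probability bound above is at least $2/3$, which is the claimed inequality. $\blacksquare$

*Proof of Theorem 1.2.* A learner for a given error is also a learner for any larger error. In each part we may therefore take the largest permitted $\epsilon$. Let $k$ be the largest integer allowed by Theorem E.1.

(a) Here $\alpha=2\gamma^{1/8}$ and $\epsilon\ge1/4$, so $k\ge\gamma^{-7/24}/18$. Take $m=\lfloor\sqrt{d-1}\rfloor\le\gamma^{-1/4}$. For small $\gamma$, we have $k/m\ge\gamma^{-1/24}/18\ge\gamma^{-1/25}$. Theorem E.1 gives
$$q/\tau^2\ge\tfrac16\gamma^{-m/50}-4\gamma^{-1/4}=(1/\gamma)^{\Omega(\sqrt d)}.$$

(b) Here $\epsilon=\sqrt\gamma$ and $\alpha\ge1/2$, so $k\ge\gamma^{-1/2}/22$ and $(\epsilon\alpha)^{-2}\le4/\gamma$. Take $m=\min\{\lfloor\sqrt{d-1}\rfloor,\lfloor k/e\rfloor\}\ge8$. The function $x\mapsto(k/x)^{x/2}$ is increasing on $[8,k/e]$. For small $\gamma$, this gives $(k/m)^{m/2}\ge(k/8)^4\ge48/\gamma$. Hence
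$$q/\tau^2\ge\tfrac1{12}(k/m)^{m/2}\ge\tfrac1{12}e^{m/2}.\qquad\blacksquare$$

## F Proof of Corollary 1.4

Under the map $\mathbf x\mapsto(\mathbf x,1)/\sqrt{n+1}$, a weight-$W$ threshold function becomes a halfspace with margin at least $1/(W\sqrt{n+1})$. The upper bound follows from Theorem 1.3.

For the lower bound, set $\gamma=d^{-2}$ and $B=\lceil\log_2(8\sqrt d/\gamma)\rceil$. Let $d$ be the largest integer with $dB\le n$, so that $d=\Theta(n/\log n)$. Take any instance of Definition 1.1 with these parameters.

Round each coordinate of $\mathbf x$ to the nearest number $\bar x_i=2^{1-B}z_i-1$ with $z_i\in\{0,\dots,2^B-1\}$. Encode the integers $z_i$ in binary, and pad the string to $n$ bits. Round the coordinates of $\mathbf w^*$ to multiples of $2^{-B}$, obtaining $\bar{\mathbf w}$. Then $\|\bar{\mathbf x}-\mathbf x\|\le\gamma/4$ and $\|\bar{\mathbf w}-\mathbf w^*\|\le\gamma/8$, so $y(\bar{\mathbf w}\cdot\bar{\mathbf x})>0$.

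The expression $2^{2B+1}(\bar{\mathbf w}\cdot\bar{\mathbf x})+1$ is an integer affine form in the bits. It takes only odd values, and its sign equals $y$ almost surely. Its weight is $O(2^{2B}\sqrt d)=O(d^{5.5})$, which is at most $n^6$ for large $n$.

Composing the queries and the hypothesis with this encoding turns a learner for weight-$n^6$ threshold functions into a learner for Definition 1.1. For large $n$ we have $\gamma^{1/8}=d^{-1/4}\le n^{-1/5}$. Theorem 1.2(a) therefore gives
$$q/\tau^2\ge d^{\Omega(\sqrt d)}=\exp(\Omega(\sqrt{n\log n})).\qquad\blacksquare$$
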